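# Active Learning for Sparse Regression over Coherent Dictionaries: The Quadratic Bound Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Active sparse regression uses a few chosen labels to learn a combination of $s$ atoms from a dictionary of $N$ functions. When the sparse leverage scores of the dictionary are as small as possible, a union bound shows that $O(s^2\log N)$ labels suffice. For bounded orthonormal systems this improves to $s\,\mathrm{polylog}(N)$. We show that for general dictionaries the quadratic exponent is the correct one. For every $\varepsilon>0$ we construct dictionaries with $\log N=\mathrm{polylog}(s)$ whose leverage scores are optimal up to an absolute constant at every sparsity level, yet every adaptive, randomized learner needs $s^{2-\varepsilon}$ noiseless labels. The same lower bound holds for universal sampling discretization and for subsampled Fourier measurements. Conversely, leverage scores do bound the label complexity, up to logarithms, when the restricted condition number is bounded.

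## 1 Introduction

Sparse regression models an unknown function on a domain $\Omega$ as

$$
f=\sum_{j=1}^N y_j\phi_j,\qquad \|\mathbf y\|_0\le s,
$$

where $\phi_1,\dots,\phi_N$ is a known dictionary and $s\ll N$. In the *active* setting, the learner chooses the points at which $f$ is evaluated and pays for each label.

For a linear model of dimension $s$, sampling in proportion to the leverage scores, or the *Christoffel function*, needs only $O(s\log s)$ labels [1]. The Christoffel function extends to nonlinear classes [2, 3], where it is also called the sparse leverage score [4] or the sensitivity [5]. Its total mass on $2s$-sparse functions is of order at least $s$. The general guarantee multiplies this mass by $s\log N$, the cost of a union bound over supports. It is therefore quadratic in $s$ even in the most favorable case.

Several lines of work remove the second factor of $s$ under further hypotheses. Near-linear bounds hold for bounded orthonormal systems [6, 7] and bounded Riesz systems [8, 9, 10]. For correlated designs the bounds depend on a restricted eigenvalue [11], and for redundant frames on a localization factor [12]. These quantities can be arbitrarily bad for a *coherent* dictionary, meaning one whose atoms are close to linearly dependent. Gaussian measurements need no such hypothesis: $O(s\log N)$ of them suffice for every dictionary [13].

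The same gap between linear and quadratic rates has been raised as an open problem for spectral mixture kernels [14], off-grid Fourier-sparse signals [15], mixture sketching [16] and generative priors [17]. These questions suggest a general one, which is the subject of this paper. *Do optimal sparse leverage scores imply a label complexity of $s\,\mathrm{polylog}(N)$ for every dictionary?* To our knowledge, the best upper bound under this hypothesis was $O(s^2\log N)$. The known lower bounds exceeded $s$ only by logarithmic factors, as in the bound of [18] for randomly subsampled Hadamard matrices.

### 1.1 Contributions

We answer the question negatively and determine the worst-case exponent of $s$.

- We construct uniformly bounded dictionaries with $\log N=\mathrm{polylog}(s)$ in which every $t$-sparse function satisfies $\|f\|_{L^\infty}\le 65\sqrt t\,\|f\|_{L^2}$, for all $t$ at once.
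- We prove that learning $s$-sparse functions over these dictionaries takes $s^{2-\varepsilon}$ labels, even with adaptivity, randomization, exact labels and unlimited computation.
- We deduce that the Riesz-type hypothesis in [9, 10] cannot be replaced by Nikolskii inequalities, and obtain the corresponding lower bound for Fourier measurements.
- We show that the second factor of $s$ can be replaced by the restricted condition number, and that a power of this number is unavoidable.

## 2 Active learning problem setup

### 2.1 Setup and sparse model classes

Let $\Omega$ be a finite set with the uniform probability measure, so that $\|f\|_{L^2}^2=|\Omega|^{-1}\sum_\omega f(\omega)^2$. A *dictionary* is a list of real functions $\phi_1,\dots,\phi_N$ on $\Omega$, called *atoms*. Equivalently, it is a design matrix with one row for each point of $\Omega$. Let $\Sigma_t$ be the set of linear combinations of at most $t$ atoms.

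A *learner* knows the dictionary and queries the values of an unknown $f\in\Sigma_s$. It may be randomized, and each query may depend on earlier answers. It returns an arbitrary function $\widehat f$ and *succeeds* if

$$
\|\widehat f-f\|_{L^2}\le\tfrac12\|f\|_{L^2}.
$$

The *label complexity* is the least number of queries with which some learner succeeds on every $f\in\Sigma_s$ with probability at least $2/3$.

### 2.2 Christoffel sampling and conditioning

The Christoffel function of $\Sigma_t$ and its total mass are

$$
K_t(\omega)=\sup_{f\in\Sigma_t\setminus\{0\}}\frac{f(\omega)^2}{\|f\|_{L^2}^2},
\qquad
\kappa_t=\frac1{|\Omega|}\sum_{\omega\in\Omega}K_t(\omega).
$$

The Christoffel function of a $t$-dimensional subspace has mean $t$. Hence $\kappa_t\ge t$ whenever some $t$ atoms are linearly independent. A *Nikolskii inequality* $\|f\|_{L^\infty}\le C\sqrt t\,\|f\|_{L^2}$ on $\Sigma_t$ says that $K_t\le C^2t$ everywhere, which is optimal up to the constant.

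*Christoffel sampling* draws $\omega_1,\dots,\omega_m$ independently with probabilities proportional to $K_t$ and sets

$$
\|f\|_m^2=\frac1m\sum_{i=1}^m\frac{\kappa_t}{K_t(\omega_i)}f(\omega_i)^2 .
$$

**Definition 2.1 (Restricted condition number).** Let $\beta_-$ and $\beta_+$ be the minimum and maximum of $\|\sum_jy_j\phi_j\|_{L^2}^2$ over $t$-sparse unit vectors $\mathbf y$. We set $\rho_t=\beta_+/\beta_-\in[1,\infty]$.

Unlike $K_t$, the quantity $\rho_t$ depends on how the class $\Sigma_t$ is parametrized.

## 3 Main theoretical results

Throughout, $\gtrsim$ hides an absolute constant. The theorems are proved in Appendix A.

### 3.1 Label complexity under optimal leverage scores

**Theorem 3.1 (Nearly quadratic lower bound).** Fix $0<\varepsilon<1$ and let $s$ be sufficiently large in terms of $\varepsilon$. There exist a set $\Omega$ and a dictionary of $N$ atoms on $\Omega$, with

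$$
\log N,\ \log|\Omega|\le(\log s)^{16/\varepsilon},
\qquad
1\le\|\phi_j\|_{L^2}\le\|\phi_j\|_{L^\infty}\le3,
$$

for which the following hold.

(a) For every $t\ge1$ and every $f\in\Sigma_t$, we have $\|f\|_{L^\infty}\le65\sqrt t\,\|f\|_{L^2}$.

(b) There is a distribution on $\Sigma_s$ under which every learner making at most $s^{2-\varepsilon}$ queries succeeds with probability at most $2^{-s^{1-\varepsilon}}$.

(c) For every set of at most $s^{2-\varepsilon}$ points, some nonzero $f\in\Sigma_s$ vanishes on that set.

(d) The restricted condition number satisfies $\rho_{2s}\le s^4$.

By Theorem 3.5 below, property (a) implies that $O(s^2\log N)=s^{2+o(1)}$ labels suffice. The exponent $2$ is therefore sharp.

Each hard function is the indicator of about $s$ cells out of about $s^2$, and it encodes a message of nearly $s$ symbols. A learner must search about $s$ cells to obtain each new piece of the message.

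The difficulty is to generate these exponentially many functions from few atoms without also generating a spike. We encode the message by a tensor code and give each local view of a codeword its own variable. The atoms are built so that any inconsistency between views contributes to the $L^2$ norm. Expansion then forces every sparse, nearly consistent combination to spread over the whole code.

**Remark 3.2 (Relation to earlier techniques).** Signed combinations of local views with matching marginals come from hardness reductions for lattice problems [19, 20]. We use the expansion argument for multiplicity codes of Kalev and Ta-Shma [21] and the $\ell^1$ isometry of lossless expanders from [22]. Propagating $\ell^1$ mass through local constraints follows [23, 24]. To combine these tools, we lift the multiplicity code to maps that are linear over a commutative ring. The lifted code can be tensored many times while its labels keep polylogarithmic length.

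### 3.2 Consequences for discretization and Fourier sampling

**Remark 3.3 (Comparison with [9, 10]).** For uniformly bounded Riesz systems, $s\,\mathrm{polylog}(N)$ points discretize the $L^2$ norm on all of $\Sigma_s$. Such systems satisfy a Nikolskii inequality as in (a). Part (c) shows that boundedness and this inequality are not enough. With $s^{2-\varepsilon}$ points, no choice of points and weights gives even a one-sided discretization of any $L^p$ norm.

**Corollary 3.4 (Subsampled Fourier measurements).** Let $\varepsilon,s,N$ be as in Theorem 3.1, let $n_0=|\Omega|$, and let $\mathbf F$ be the unitary discrete Fourier transform on $\mathbb C^{n_0}$. There is a matrix $\mathbf D\in\mathbb C^{n_0\times N}$ such that

$$
\|\mathbf F\mathbf D\mathbf y\|_\infty\le65\sqrt{\|\mathbf y\|_0/n_0}\ \|\mathbf D\mathbf y\|_2,
\qquad \mathbf y\in\mathbb C^N,
$$

while every set of at most $s^{2-\varepsilon}$ rows of $\mathbf F$ annihilates some $\mathbf D\mathbf y\ne0$ with $\|\mathbf y\|_0\le s$.

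To see this, take the columns of $\mathbf D$ to be $n_0^{-1/2}\mathbf F^*\phi_j$, apply (a) to real and imaginary parts, and use (c). In particular, no reweighting of those rows has the dictionary restricted isometry property of [13].

### 3.3 Label complexity under bounded conditioning

The next result shows that the loss in Theorem 3.1 requires poor conditioning. Its first condition is the standard union bound. Its second follows from the optimistic rates of [25] and does not require uniformly bounded atoms.

**Theorem 3.5 (Upper bounds for Christoffel sampling).** Let $1\le t\le N$, $0<\delta\le1/2$ and $m\ge3$. Suppose that

$$
m\gtrsim\kappa_t\Big[t\log(2N)+\log\tfrac1\delta\Big]
\quad\text{or}\quad
m\gtrsim\kappa_t\Big[\rho_t\log^3(m)\log(2N)+\log\tfrac1\delta\Big].
$$

Then with probability at least $1-\delta$, every $f\in\Sigma_t$ satisfies $\|f\|_m\ge\frac12\|f\|_{L^2}$.

For $t=2s$, the samples determine every member of $\Sigma_s$. The label complexity is thus at most $\kappa_{2s}\min\{s,\rho_{2s}\}$, up to logarithmic factors. By Theorem 3.1, the minimum cannot be replaced by $s^c$ with $c<1$, or by $\rho_{2s}^{\,c}$ with $c<1/4$.

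## 4 Conclusion

We have shown that sparse regression over a general dictionary can require nearly $s^2$ labels even when its leverage scores are optimal at every sparsity level. A near-linear guarantee must therefore use more than these scores and a logarithmic dependence on the dictionary size. Our result does not decide the structured cases in [14, 15, 16, 17], where further information is available.

The construction leaves two quantitative questions:

1. Our dictionaries have quasi-polynomial size. Does the lower bound persist when $N=s^{O(1)}$?
2. Which power of $\rho_{2s}$ between $1/4$ and $1$ is the correct one?

## A Proofs

Sections A.1–A.4 prove Theorem 3.1. There $\varepsilon$ is fixed and $s$ is sufficiently large. Set

$$
\ell=\lceil\log_2s\rceil,\quad \gamma=\lceil10/\varepsilon\rceil,\quad h=\ell^{\gamma},\quad n=\ell^{\gamma+5},\quad r=3\ell,\quad D=3\ell^2,\quad \Delta=\ell^4 .
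$$

Let $d$ be the largest integer with $4n^{d+1}\le s$, and put

$$
L=n^d,\qquad k=h^d,\qquad Q=L\Delta,\qquad t_0=LQ/4000 .
$$

We will encode $k$ message symbols on a grid of $L$ points. These choices give $1\le d\le\ell$, $d+\Delta\le n$, and

$$
s^{1-o(1)}=\frac{s}{4n^2}<L\le Q\le nL\le\frac s4,
\qquad
k=L^{\gamma/(\gamma+5)}\ge L^{1-\varepsilon/2}. \tag{1}
$$

Choose a prime $q\in[s^2,2s^2]$, and write $\mathbb F_q[T]_{<D}$ for the polynomials of degree below $D$. Our two label sets are

$$
U=\big(\mathbb F_q[T]_{<D}\big)^h,\qquad \Gamma=\mathbb F_q[T]_{<D+r}.
$$

Note that $\log_2|\Gamma|\le18\ell^3$.

For a map $\pi$ between finite sets and a real vector $\mathbf x$ indexed by its domain, define the pushforward by $(\pi\mathbf x)(w)=\sum_{\pi(u)=w}\mathbf x(u)$. It satisfies $\|\pi\mathbf x\|_1\le\|\mathbf x\|_1$.

### A.1 Lossless families of maps

We first construct maps whose pushforwards create little cancellation in sparse vectors.

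**Definition A.1 (Lossless family).** Maps $\pi_1,\dots,\pi_J$ with a common domain are *$(R,\eta)$-lossless* if $\sum_a|\pi_a(S)|\ge(1-\eta)J|S|$ for every subset $S$ of the domain with $|S|\le R$.

**Lemma A.2 (Preservation of the $\ell^1$ norm [22]).** If $\pi_1,\dots,\pi_J$ are $(R,\eta)$-lossless and $\|\mathbf x\|_0\le R$, then

$$
\frac1J\sum_{a=1}^J\|\pi_a\mathbf x\|_1\ge(1-2\eta)\|\mathbf x\|_1 .
$$

*Proof.* List the support as $u_1,u_2,\dots$ in order of decreasing $|\mathbf x(u_i)|$. Let $c_i$ count the indices $a$ for which $\pi_a(u_i)=\pi_a(u_{i'})$ for some $i'<i$. Losslessness of each initial segment gives $\sum_{i\le j}c_i\le\eta Jj$. Summation by parts then gives $\sum_ic_i|\mathbf x(u_i)|\le\eta J\|\mathbf x\|_1$.

In each fiber of $\pi_a$, the modulus of the sum is at least the modulus of the first term minus the moduli of the others. Hence

$$
\sum_a\|\pi_a\mathbf x\|_1\ge J\|\mathbf x\|_1-2\sum_ic_i|\mathbf x(u_i)|\ge(1-2\eta)J\|\mathbf x\|_1 .\qquad\square
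$$

Regard $[n]=\{1,\dots,n\}$ as a subset of $\mathbb F_q$. For $a\in[n]$ and $0\le i<h$, let $g_{a,i}$ be the remainder of $T^{Di}$ modulo $(T-a)^r$. Define

$$
\pi_a:U\to\Gamma,\qquad \pi_a(u)=\sum_{i=0}^{h-1}g_{a,i}\,u_i .
$$

The products are taken in $\mathbb F_q[T]$ and are not reduced. This is what will make the encodings along different axes commute.

**Lemma A.3 (Line maps).** The maps $\pi_1,\dots,\pi_n$ are $(s^2,\,9/\ell^2)$-lossless.

*Proof.* Identify $u\in U$ with $F_u=\sum_iT^{Di}u_i$, which has degree below $hD$. Since $\pi_a(u)\equiv F_u$ modulo $(T-a)^r$, the label $\pi_a(u)$ determines the jet of $F=F_u$ at $a$,

$$
\mathrm{jet}_a(F)=\big(F(a),F'(a),\dots,F^{(r-1)}(a)\big).
$$

Let $S$ be a nonempty set of at most $s^2$ such polynomials. As $rhD/n=9/\ell^2$, it suffices to prove

$$
\sum_{a\in[n]}|\mathrm{jet}_a(S)|\ge(n-rhD)|S|. \tag{2}
$$

We follow the argument of [21], using a multilinear interpolant.

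Since $2^r\ge s^3>n|S|$, some nonzero multilinear $P_0\in\mathbb F_q[Y_0,\dots,Y_{r-1}]$ vanishes at $\mathrm{jet}_a(F)$ for all $a\in[n]$ and $F\in S$. For multilinear $P$, write $P[F]=P(F,F',\dots,F^{(r-1)})$. This polynomial in $T$ has degree below $rhD<n$. It follows that $P_0[F]=0$ for every $F\in S$.

While $P_i$ is nonconstant, let $Y_{e_i}$ be its variable of largest index and write

$$
P_i=P_{i+1}Y_{e_i}+\widetilde P_i ,
$$

where $P_{i+1}\ne0$ and $\widetilde P_i$ involve only variables of smaller index. The sequence ends in a nonzero constant. Define the *level* of $F\in S$ as the least $i$ with $P_{i+1}[F]\ne0$, so that $P_0[F]=\dots=P_i[F]=0$. Call $a$ *good* for $F$ if $P_{i+1}[F](a)\ne0$. Each $F$ has at least $n-rhD$ good points.

Suppose that $a$ is good for both $F$ and $G$, and that $\mathrm{jet}_a(F)=\mathrm{jet}_a(G)$. Let $i$ be the smaller of their levels. Then $P_{i+1}[F](a)=P_{i+1}[G](a)\ne0$, so both have level $i$. Both therefore solve the differential equation

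$$
P_{i+1}[X]\,X^{(e_i)}+\widetilde P_i[X]=0 .
$$

Differentiating $j$ times expresses $P_{i+1}[X]\,X^{(e_i+j)}$ as a fixed polynomial in lower derivatives of $X$. By induction on $j$, all derivatives of $F$ and $G$ agree at $a$. Their degrees are below the prime $q$, so Taylor's formula gives $F=G$.

Thus the polynomials for which $a$ is good have distinct jets at $a$. Summing over $a$ proves (2). $\square$

A second family compresses the labels in $\Gamma$ to $Q$ values.

**Lemma A.4 (Output maps).** There exist $(Q/200,\,1/20)$-lossless maps $\sigma_1,\dots,\sigma_\Delta:\Gamma\to[Q]$ such that, on every affine line of the $\mathbb F_q$-vector space $\Gamma$, each $\sigma_i$ takes each value at most $2q/Q$ times.

*Proof.* Choose all values independently and uniformly. Fix a set of size $j\le Q/200$ and expose its $\Delta j$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $1/200$. With $c=\lceil\Delta j/20\rceil$, the probability of at least $c$ repeats is at most

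$$
\binom{\Delta j}{c}200^{-c}\le(e/10)^c\le2^{-\ell^4j/20}.
$$

There are at most $2^{18\ell^3j}$ sets of size $j$, so losslessness fails with probability $o(1)$.

For a fixed line, map and value, Chernoff's inequality bounds the probability of more than $2q/Q$ occurrences by $e^{-q/(3Q)}\le e^{-s/3}$. There are at most $|\Gamma|^2\Delta Q=e^{o(s)}$ such triples. Both properties therefore hold with positive probability. $\square$

### A.2 A consistency system on a grid

Let $\mathcal G=[n]^d$. A *grid line in direction $j$* is a set of $n$ points obtained by fixing every coordinate but the $j$th. We introduce a vector of real variables $\mathbf x_p\in\mathbb R^\Gamma$ for each point $p$, and a vector $\mathbf x_\lambda\in\mathbb R^U$ for each grid line $\lambda$. Let $\mathcal V$ index all the scalar variables. Define linear maps $\mathbf A$ and $\mathbf B$ on $\mathbb R^{\mathcal V}$ by

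$$
(\mathbf A\mathbf x)_{\lambda,p}=\mathbf x_p-\pi_{p_j}\mathbf x_\lambda\in\mathbb R^\Gamma
\qquad(\lambda\text{ in direction }j,\ p\in\lambda),
$$

$$
(\mathbf B\mathbf x)_{p,i}=\sigma_i\mathbf x_p\in\mathbb R^Q
\qquad(p\in\mathcal G,\ i\in[\Delta]).
$$

The rows of $\mathbf B$ are indexed by $\mathcal I=\mathcal G\times[\Delta]\times[Q]$, a set of size $Q^2$. The next estimate says that a sparse vector with a large entry either violates consistency or produces a large total output.

**Proposition A.5 (Sparse vectors are spread).** Let $\|\mathbf x\|_0\le t_0$ and $\alpha=\max_p\|\mathbf x_p\|_1$. Then

$$
0.8\,\alpha\le\frac{\|\mathbf B\mathbf x\|_1}{Q}+2\|\mathbf A\mathbf x\|_1,
\qquad
\|\mathbf B\mathbf x\|_\infty\le\alpha,
\qquad
\|\mathbf x\|_\infty\le2\alpha+2\|\mathbf A\mathbf x\|_1 .
$$

*Proof.* The second inequality holds because pushforwards do not increase the $\ell^1$ norm.

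Write $\alpha_p=\|\mathbf x_p\|_1$, $\theta=1-18/\ell^2$ and $E_\lambda=\sum_{p\in\lambda}\|(\mathbf A\mathbf x)_{\lambda,p}\|_1$. Since $t_0\le s^2$, Lemmas A.2 and A.3 apply to every $\mathbf x_\lambda$. They give

$$
\frac1n\sum_{p'\in\lambda}\alpha_{p'}\ge\theta\|\mathbf x_\lambda\|_1-E_\lambda .
$$

As $\theta\ge1/2$, this proves the third inequality. We also have $\|\mathbf x_\lambda\|_1\ge\alpha_p-E_\lambda$ for each $p\in\lambda$, and therefore

$$
\frac1n\sum_{p'\in\lambda}\alpha_{p'}\ge\theta\alpha_p-2E_\lambda,\qquad p\in\lambda. \tag{3}
$$

Choose $p^*$ with $\alpha_{p^*}=\alpha$. Let $\mathcal G_j$ consist of the points that agree with $p^*$ in coordinates $j+1,\dots,d$, and let $\bar\alpha_j$ be the average of $\alpha_p$ over $\mathcal G_j$. The set $\mathcal G_j$ is partitioned into grid lines in direction $j$, each containing exactly one point of $\mathcal G_{j-1}$. Averaging (3) over these lines gives

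$$
\bar\alpha_j\ge\theta\bar\alpha_{j-1}-2\sum_{\lambda\text{ in direction }j}E_\lambda .
$$

Since $\bar\alpha_0=\alpha$ and $\theta^d\ge1-18/\ell\ge0.95$, we obtain $\bar\alpha_d\ge0.95\alpha-2\|\mathbf A\mathbf x\|_1$.

At most $200t_0/Q=L/20$ points have $\|\mathbf x_p\|_0>Q/200$. Applying Lemmas A.2 and A.4 at all other points yields

$$
\|\mathbf B\mathbf x\|_1\ge0.9\,\Delta L\Big(\bar\alpha_d-\frac{\alpha}{20}\Big)\ge0.9\,Q\big(0.9\alpha-2\|\mathbf A\mathbf x\|_1\big).
$$

The first inequality follows. $\square$

The system nevertheless has many sparse exact solutions. Index a message $z\in\mathbb F_q^k$ by $\mathbf i\in\{0,\dots,h-1\}^d$ and define

$$
c_z(p)=\sum_{\mathbf i}z_{\mathbf i}\prod_{j=1}^d g_{p_j,i_j},\qquad p\in\mathcal G .
$$

This polynomial has degree at most $d(r-1)<D$, so it lies in $\Gamma$. It is $\mathbb F_q$-linear in $z$.

**Lemma A.6 (Many separated solutions).** For each $z\in\mathbb F_q^k$ there is a vector $\mathbf x^z$ with $\|\mathbf x^z\|_0\le2L$ and $\mathbf A\mathbf x^z=0$, such that $\mathbf B\mathbf x^z$ is the indicator of the $Q$ triples $(p,i,\sigma_i(c_z(p)))$. For $z\ne z'$,

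$$
\|\mathbf B\mathbf x^z-\mathbf B\mathbf x^{z'}\|_1\ge1.6\,Q .
$$

*Proof.* For a grid line $\lambda$ in direction $j$, choose any $p\in\lambda$ and set

$$
u_z(\lambda)_i=\sum_{\mathbf i:\ i_j=i}z_{\mathbf i}\prod_{j'\ne j}g_{p_{j'},i_{j'}},\qquad0\le i<h .
$$

These polynomials do not depend on the choice of $p$ and have degree below $D$, so $u_z(\lambda)\in U$. Commutativity of $\mathbb F_q[T]$ gives $\pi_{p_j}(u_z(\lambda))=c_z(p)$ for all $p\in\lambda$.

Let $\mathbf x^z_p$ be the indicator of $c_z(p)$, and let $\mathbf x^z_\lambda$ be the indicator of $u_z(\lambda)$. Then $\mathbf A\mathbf x^z=0$, the vector $\mathbf B\mathbf x^z$ has the stated form, and $\|\mathbf x^z\|_0=L+dL/n\le2L$.

Lemma A.3, applied to two-element sets, shows that $u\mapsto(\pi_a(u))_{a\in[n]}$ is injective on $U$. The array $c_z$ arises from $z$ by applying this encoding along each axis in turn, and all intermediate entries have degree below $D$. Hence $z\mapsto c_z$ is injective.

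For $z\ne z'$, the vector $\mathbf x^z-\mathbf x^{z'}$ therefore has $\alpha=2$. It lies in the kernel of $\mathbf A$ and has at most $4L\le t_0$ nonzero entries. Proposition A.5 gives the last claim. $\square$

### A.3 The dictionary and its Christoffel function

Let $\mathcal R$ index the scalar rows of $\mathbf A$. Let $\nu$ be the least integer with $2^\nu>|\mathcal R|+n|\mathcal V|$, and set

$$
\Omega=\mathcal I\times\{0,1\}^\nu .
$$

For $I\in\mathcal I$, let $\chi_I$ be the indicator of the *cell* $\{I\}\times\{0,1\}^\nu$. Choose distinct nonconstant Walsh functions of the second coordinate, denoted $\psi_e$ for $e\in\mathcal R$ and $\psi_{v,i}$ for $(v,i)\in\mathcal V\times\mathbb Z_n$.

These Walsh functions take values $\pm1$ and have mean zero on each cell. Together with the functions $Q\chi_I$, they form an orthonormal system. For $f$ in its span, let $\|f\|_{\mathrm c}$ be the $\ell^1$ norm of the coefficients of $f$ in this system.

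Define

$$
\Psi\mathbf x=\sum_{e\in\mathcal R}(\mathbf A\mathbf x)_e\psi_e+\sum_{I\in\mathcal I}(\mathbf B\mathbf x)_I\chi_I .
$$

Then $\|\Psi\mathbf x\|_{\mathrm c}=\|\mathbf A\mathbf x\|_1+\|\mathbf B\mathbf x\|_1/Q$ and $\|\Psi\mathbf x\|_{L^\infty}\le\|\mathbf A\mathbf x\|_1+\|\mathbf B\mathbf x\|_\infty$. If $\|\mathbf x\|_0\le t_0$, Proposition A.5 gives $\alpha\le2.5\|\Psi\mathbf x\|_{\mathrm c}$, and hence

$$
\|\Psi\mathbf x\|_{L^\infty}\le4\|\Psi\mathbf x\|_{\mathrm c},
\qquad
\|\mathbf x\|_\infty\le7\|\Psi\mathbf x\|_{\mathrm c}. \tag{4}
$$

To obtain an absolute constant in (a), we split each column of $\Psi$ into $n$ atoms. A point variable occurs in $d+\Delta\le n$ rows of $\mathbf A$ and $\mathbf B$, and a line variable occurs in $n$ rows. Writing $\mathbf e_v$ for the standard basis vector, we thus have

$$
\Psi\mathbf e_v=\sum_{i\in\mathbb Z_n}\xi_{v,i},
$$

where each $\xi_{v,i}$ is zero, a function $\pm\psi_e$, or a function $\chi_I$. The dictionary consists of the $N=n|\mathcal V|$ atoms

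$$
\phi_{v,i}=\frac1n\,\xi_{v,i}+\psi_{v,i}-\psi_{v,i+1}.
$$

They satisfy $\sqrt2\le\|\phi_{v,i}\|_{L^2}\le\|\phi_{v,i}\|_{L^\infty}\le3$. Summing over $i$ gives $\Psi\mathbf e_v=n\sum_i\phi_{v,i}$, so

$$
\Psi\mathbf x\in\Sigma_{n\|\mathbf x\|_0}. \tag{5}
$$

Finally, $\log_2|U|\le9\ell^{\gamma+3}$. Both $\log N$ and $\log|\Omega|$ are therefore at most $\ell^{\gamma+4}\le(\log s)^{16/\varepsilon}$.

*Proof of Theorem 3.1(a) and (d).* Let $f=\sum y_{v,i}\phi_{v,i}$ with $\|\mathbf y\|_0\le t$. This function has at most $3t$ nonzero coefficients in the orthonormal system, so

$$
\|f\|_{\mathrm c}\le\sqrt{3t}\,\|f\|_{L^2}. \tag{6}
$$

Suppose first that $t>nt_0$. Since $nL\ge Q$, we have $Q^2\le4000t$. The Walsh part of $f$ is bounded pointwise by $\|f\|_{\mathrm c}$. The cells are disjoint, so the remaining part is bounded pointwise by $Q\|f\|_{L^2}$. Thus

$$
\|f\|_{L^\infty}\le(\sqrt3+\sqrt{4000})\sqrt t\,\|f\|_{L^2}\le65\sqrt t\,\|f\|_{L^2}.
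$$

Now suppose that $t\le nt_0$. For each $v$, let $x_v$ be an entry of least modulus among $(y_{v,i})_{i\in\mathbb Z_n}$. It is nonzero only if all $n$ entries are nonzero, so $\|\mathbf x\|_0\le t/n\le t_0$.

Put $W_v=\sum_i|y_{v,i}-y_{v,i-1}|$ and $W=\sum_vW_v$. The coefficient of $\psi_{v,i}$ in $f$ is $y_{v,i}-y_{v,i-1}$, so $W\le\|f\|_{\mathrm c}$. We also have $|y_{v,i}-x_v|\le W_v$. Now write $f=\frac1n\Psi\mathbf x+g$, where

$$
g=\sum_{v,i}\Big[\frac{y_{v,i}-x_v}{n}\,\xi_{v,i}+(y_{v,i}-y_{v,i-1})\psi_{v,i}\Big].
$$

Each $\xi_{v,i}$ and $\psi_{v,i}$ has norm at most one in both $\|\cdot\|_{L^\infty}$ and $\|\cdot\|_{\mathrm c}$. Both norms of $g$ are therefore at most $2W\le2\|f\|_{\mathrm c}$. It follows that $\frac1n\|\Psi\mathbf x\|_{\mathrm c}\le3\|f\|_{\mathrm c}$. By (4) and (6),

$$
\|f\|_{L^\infty}\le12\|f\|_{\mathrm c}+2\|f\|_{\mathrm c}\le14\sqrt{3t}\,\|f\|_{L^2}.
$$

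This proves (a).

For (d), take $t=2s$, which is at most $nt_0$ by (1). The second bound in (4) gives

$$
\|\mathbf y\|_\infty\le\|\mathbf x\|_\infty+W\le22n\|f\|_{\mathrm c}\le22n\sqrt{6s}\,\|f\|_{L^2}.
$$

Hence $1/\beta_-=O(n^2s^2)$. In the other direction, $\|f\|_{L^2}\le3\|\mathbf y\|_1$ gives $\beta_+\le18s$. Therefore $\rho_{2s}=O(n^2s^3)\le s^4$. $\square$

### A.4 The query lower bound

Let $f_z=\Psi\mathbf x^z$. By Lemma A.6, (1) and (5), this function is a combination of at most $2nL\le s/2$ atoms, and it is the indicator of $Q$ of the $Q^2$ cells. Moreover,

$$
\|f_z\|_{L^2}^2=\frac1Q,\qquad\|f_z-f_{z'}\|_{L^2}^2\ge\frac{1.6}{Q}\quad(z\ne z').
$$

Consequently, any one output of a learner is successful for at most one message $z$.

*Proof of Theorem 3.1(b) and (c).* Draw $z$ uniformly from $\mathbb F_q^k$. By conditioning on its random choices, we may assume that the learner is deterministic. Let it make $m\le s^{2-\varepsilon}$ queries. A query in the cell $(p,i,b)$ returns $1$ if $\sigma_i(c_z(p))=b$, and returns $0$ otherwise.

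For the analysis, maintain an affine subspace $Z\ni z$, initially $\mathbb F_q^k$. Call a query in the cell $(p,i,b)$ *stale* if $z'\mapsto c_{z'}(p)$ is constant on $Z$, and *fresh* otherwise. A *hit* is a fresh query with answer $1$. After a hit, replace $Z$ by

$$
\{z'\in Z:\ c_{z'}(p)=c_z(p)\}.
$$

Set $j=\lfloor k/\ell^3\rfloor$. By (1), we have $j\ge s^{1-\varepsilon/2-o(1)}$ and $m\le jQ/11$.

*Many hits are unlikely.* Fix times $\tau_1<\dots<\tau_j\le m$ and define an auxiliary run of the learner, with its own subspace $Z$.

- At an unlisted time, a stale query receives the answer determined by $Z$, and a fresh query receives $0$. Neither answer inspects $z$.
- At a listed time, we inspect $c_z(p)$. If the query is fresh and its true answer is $1$, we answer $1$ and update $Z$. Otherwise we abort.

Given the history of this auxiliary run, $z$ is uniform on $Z$. At a fresh query, $c_z(p)$ is thus uniform on an affine subspace of $\Gamma$ of positive dimension. Such a subspace is a disjoint union of affine lines. By Lemma A.4, the run survives each listed time with conditional probability at most $2/Q$.

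If the first $j$ hits of the true run occur at $\tau_1,\dots,\tau_j$, then the two runs coincide through time $\tau_j$ and the auxiliary run survives. A union bound gives

$$
\mathbb P(\text{at least }j\text{ hits})\le\binom mj\Big(\frac2Q\Big)^j\le\Big(\frac{2em}{jQ}\Big)^j\le2^{-j}.
$$

*Few hits allow few outputs.* Record the time of each hit and the corresponding value $c_z(p)$. This record determines the whole run by induction. Indeed, it determines $Z$, the answers to stale queries are determined by $Z$, and a fresh query has answer $1$ exactly at a recorded time.

Runs with fewer than $j$ hits therefore produce at most

$$
(1+m|\Gamma|)^j\le2^{20\ell^3j}\le2^{20k}
$$

different outputs. Each is successful for at most one of the $q^k$ messages. The total success probability is at most

$$
2^{-j}+(2^{20}/q)^k\le2^{1-j}\le2^{-s^{1-\varepsilon}}.
$$

This proves (b).

For (c), fix a set of at most $s^{2-\varepsilon}$ points. If the functions $f_z$ had distinct restrictions to it, querying that set would always identify $z$, contrary to (b). Some difference $f_z-f_{z'}$ with $z\ne z'$ therefore vanishes on the set. This difference is a nonzero member of $\Sigma_s$. $\square$

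### A.5 Upper bounds

We use two published results.

**Matrix Chernoff bound ([26], Theorem 1.1).** Let $\mathbf X_1,\dots,\mathbf X_m$ be independent positive semidefinite matrices of order at most $t$, with $\mathbb E\mathbf X_i=\mathbf I$ and $\|\mathbf X_i\|\le\kappa$. The smallest eigenvalue of their average is below $1/2$ with probability at most $te^{-m/(8\kappa)}$.

**Optimistic rate ([25], Theorem 1, for the square loss with zero labels).** Let $\mathcal H$ be a class of functions with $g^2\le\kappa$ for all $g\in\mathcal H$. Suppose its empirical Rademacher complexity is at most $\mathfrak R$ on every sample of size $m$. Then, for an absolute constant $C$, with probability at least $1-\delta$ over an i.i.d. sample,

$$
\mathbb Eg^2\le\frac2m\sum_{i=1}^mg(\omega_i)^2+C\Big(\mathfrak R^2\log^3m+\frac{\kappa\log(1/\delta)}{m}\Big),\qquad g\in\mathcal H .
$$

*Proof of Theorem 3.5.* Put $w=\kappa_t/K_t$. Points with $K_t=0$ are never sampled, and all atoms vanish there. For $f\in\Sigma_t$, Christoffel sampling gives $\mathbb E[wf^2]=\|f\|_{L^2}^2$, and $wf^2\le\kappa_t\|f\|_{L^2}^2$ pointwise.

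Under the first condition, fix $t$ atoms and let $\mathbf b(\omega)$ be the vector of values of an orthonormal basis of their span. The matrices $w(\omega_i)\mathbf b(\omega_i)\mathbf b(\omega_i)^\top$ have mean $\mathbf I$ and norm at most $\kappa_t$. The matrix Chernoff bound and a union bound over at most $N^t$ supports prove the claim.

Under the second condition, let $\mathbf v(\omega)=\sqrt{w(\omega)}\,(\phi_j(\omega))_{j\le N}$. Every $t$-sparse unit vector $\mathbf y$ satisfies $\langle\mathbf v,\mathbf y\rangle^2\le\kappa_t\beta_+$. Split $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ keeps the $t$ entries of largest modulus. Then

$$
\|\mathbf v'\|_2\le\sqrt{\kappa_t\beta_+},\qquad\|\mathbf v''\|_\infty\le\sqrt{\kappa_t\beta_+/t}.
$$

A function $f\in\Sigma_t$ of unit norm has a coefficient vector with $\|\mathbf y\|_2\le\beta_-^{-1/2}$ and $\|\mathbf y\|_1\le(t/\beta_-)^{1/2}$. Let $\mathcal H$ consist of the functions $\sqrt w f=\langle\mathbf v,\mathbf y\rangle$ for such $f$. For any sample and independent random signs $\zeta_i$,

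$$
\begin{aligned}
\mathbb E\sup_{g\in\mathcal H}\Big|\sum_i\zeta_ig(\omega_i)\Big|
&\le\beta_-^{-1/2}\,\mathbb E\Big\|\sum_i\zeta_i\mathbf v'(\omega_i)\Big\|_2
+(t/\beta_-)^{1/2}\,\mathbb E\Big\|\sum_i\zeta_i\mathbf v''(\omega_i)\Big\|_\infty\\
&\le\sqrt{m\kappa_t\rho_t}\,\Big(1+\sqrt{2\log(2N)}\Big).
\end{aligned}
$$

Thus $\mathfrak R^2=O(\kappa_t\rho_t\log(2N)/m)$. The assumed bound on $m$ makes the error term in the optimistic rate at most $1/2$. We obtain $1\le2\|f\|_m^2+1/2$ for every $f\in\Sigma_t$ of unit norm, and the theorem follows by scaling. $\square$
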